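# SUFFICIENCY AND THE PROBABILITY OF GUESSING FOR SMALL SETS OF PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sub-σ-algebra is known to be sufficient for $k$ probability measures if, for a dense set of priors, it preserves the maximum probability of guessing the true measure. We determine all sets of priors with this property; $k-1$ line segments are enough. Exact preservation for $N$ optimally chosen priors leaves a worst-case deficiency of order $\min\{1,k/N\}$. If a loss $\eta>0$ is tolerated and $(2k/\eta)^{15}\le N\le e^k$, the order is $\min\{1,\eta^{1/2}(k/\log N)^{1/3}\}$, up to a power of $\log(2k/\eta)$. For $\eta=k^{-\alpha}$, a fixed small deficiency can therefore be verified with polynomially many priors if $\alpha>2/3$, whereas $\exp(k^{1-3\alpha/2+o(1)})$ priors are needed if $0<\alpha<2/3$.

*Key words and phrases:* Sufficiency, deficiency, Bayesian decision problem, Jensen's inequality, probability of guessing.

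## 1. Introduction

Consider $k\ge2$ probability measures $P_1,\dots,P_k$ on $(\Omega,\mathscr A)$ and a sub-σ-algebra $\mathscr S\subset\mathscr A$. We call these data a *reduction*. Let $p=(p_1,\dots,p_k)$ be the vector of densities with respect to the average $\mu$ of the $P_i$, and let $p'=E(p\mid\mathscr S)$, computed under $\mu$. Then $\mathscr S$ is sufficient iff $p=p'$ a.e. For a positively homogeneous convex function $g$ put

$$R(g)=\int g(p)\,d\mu-\int g(p')\,d\mu .$$

For $b\in[0,\infty)^k$ write $|b|=\sum b_i$, $g_b(x)=\max_i b_ix_i$ and $R(b)=R(g_b)$. If $b$ is a prior, that is $|b|=1$, then $R(b)$ is the decrease of the maximum probability of a correct guess when only $\mathscr S$ is observed. In constructions, a vector $b\neq0$ will stand for the prior $b/|b|$.

We say that a set $D$ of priors *characterizes sufficiency* if $\mathscr S$ is sufficient in every reduction with $R=0$ on $D$. Morse and Sacksteder (1966) proved this for the set of all priors. Mussmann ((1988), Corollary 2.4) obtained it for dense sets of strictly positive priors from the case of equality in Jensen's inequality. We ask which priors are really needed, and how much can be concluded from finitely many.

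To make the second question precise, recall that a Bayesian decision problem with prior $\lambda$ and a finite set $Z\subset[0,1]^k$ of gain vectors corresponds to

$$g(x)=\max_{z\in Z}\sum_i\lambda_iz_ix_i. \tag{1.1}$$

The supremum $\delta$ of $R(g)$ over all such $g$ is the deficiency of the restricted experiment with respect to the full one, normalized so that $0\le\delta\le1$ (Le Cam (1964), Torgersen (1970)). Define

$$\delta_k(N,\eta)=\inf_{D}\ \sup\{\delta:\ R(b)\le\eta\text{ for all }b\in D\},$$

where $D$ runs over the sets of at most $N$ priors and the supremum is over all reductions. The priors are thus chosen before the measures are known.

We shall describe all sets which characterize sufficiency (Theorem 2.1) and show that $\delta_k(N,0)$ has the order $\min\{1,k/N\}$, with absolute constants (Theorem 2.2). A positive tolerance changes the answer. For $0<\eta\le1$ and $(2k/\eta)^{15}\le N\le e^k$, the order of $\delta_k(N,\eta)$ is

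$$\min\{1,\ \eta^{1/2}(k/\log N)^{1/3}\}$$

up to a factor $(\log(2k/\eta))^{5/6}$ (Theorem 2.3). Hence $k^{-2/3}$ is, up to logarithms, the largest tolerance at which polynomially many priors can verify a fixed small deficiency. Other decision problems of the form (1.1) cannot improve the exponent $2/3$ (Corollary 2.4).

For $k=2$ the deficiency is determined by testing problems (Torgersen (1970)), and Langford and Zadrozny (2005) estimate posterior probabilities from decisions taken at a grid of weights. For general $k$, Wu, Zhang and Liu (2010) use a grid in the whole simplex. Morris et al. (2024) recover a single probability vector from weighted maximizers, with weights that depend on the earlier answers. Preservation of the Bayes risk in one decision problem, and in all of them, is discussed by Sevetlidis (2026) and de Heide (2026), respectively. We know of no earlier bounds for $\delta_k(N,\eta)$ with general $k$.

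Our tool is a lower bound for the gap in the conditional Jensen inequality. Put $r_i=p_i/p_i'$ on $\{p_i'>0\}$ and $r_i=1$ elsewhere. Then $p_i=r_ip_i'$ and $E(r_i\mid\mathscr S)=1$ a.e. Define

$$d_{ij}=\tfrac12E(|r_i-r_j|\mid\mathscr S),\qquad \rho_b=E(g_b(p)\mid\mathscr S)-g_b(p').$$

Outside a null set, $d$ is a pseudometric on $\{1,\dots,k\}$ bounded by $1$. Moreover $\rho_b\ge0$ a.e. and $\int\rho_b\,d\mu=R(b)$. We write $e_i$ for the unit vectors, $1_I$ for the indicator vector of $I\subset\{1,\dots,k\}$, and $\mathbf 1=(1,\dots,1)$.

**LEMMA 1.1.** *For all $b\in[0,\infty)^k$ and all $i,j$,*

$$\rho_b\ge(1+d_{ij})\min\{b_ip_i',\,b_jp_j'\}-g_b(p')\qquad\text{a.e.}$$

**PROOF.** We have $g_b(p)\ge\min\{b_ip_i',b_jp_j'\}\max\{r_i,r_j\}$. The last factor equals $(r_i+r_j+|r_i-r_j|)/2$, so its conditional expectation is $1+d_{ij}$.

The next lemma bounds the deficiency by distances between conditional distributions. This idea underlies the insufficiency of Le Cam (1974).

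**LEMMA 1.2.** (a) *With the supremum taken over all priors $\lambda$,*

$$\delta\le\sup_\lambda\int\min_j\sum_i\lambda_ip_i'd_{ij}\,d\mu .$$

(b) *If $p_i'p_j'd_{ij}=0$ a.e. for all $i,j$, then $\mathscr S$ is sufficient.*

**PROOF.** (a) A function of the form (1.1) satisfies

$$g(x)\le g(y)+\sum_i\lambda_i(x_i-y_i)^+. \tag{1.2}$$

Let $J$ be an $\mathscr S$-measurable index attaining the minimum. Integrate (1.2) with $x=p$ and $y=r_Jp'$. The assertion follows because $\int r_Jg(p')\,d\mu=\int g(p')\,d\mu$ and $E((r_i-r_J)^+\mid\mathscr S)=d_{iJ}$.

(b) Choose an $\mathscr S$-measurable $J$ with $p_J'>0$. Then $\int|p_i-r_Jp_i'|\,d\mu=2\int p_i'd_{iJ}\,d\mu=0$ for all $i$. Since $\sum p_i=\sum p_i'=k$, we get $r_J=1$ and $p=p'$ a.e.

*Examples 1.* (a) If $\mathscr S$ is generated by one Bayes guess for each $b\in D$, then $R=0$ on $D$. So $\delta_k(N,0)$ measures how close to sufficiency a list of $N$ Bayes guesses can be guaranteed to be.

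(b) Suppose that $P_i$ and $P_j$ live on a set in $\mathscr S$ which is null for the other measures, and that $\mathscr S$ agrees with $\mathscr A$ outside this set. Then $R(b)=0$ unless $b_ib_j>0$. A verification by priors with two-point support therefore requires at least $k(k-1)/2$ of them.

(c) For distinguishing two arbitrary experiments, density of $D$ cannot be dispensed with. If $D$ is not dense, there are a strictly positive prior $a$ and $h>0$ such that each $b\in D$ satisfies $(1+h)b_i/a_i\le b_j/a_j$ for some $i\ne j$. For $S\subset\{1,\dots,k\}$ put $x^S_l=c(1+h1_S(l))/a_l$, with $c>0$ small. Form one experiment whose sample points have the probability vectors $x^S$ with $|S|$ even, and another with $|S|$ odd. Both are completed by one further point with the same probability vector. Adding $i$ to $S$ does not change $g_b(x^S)$, so the guessing probabilities agree on $D$. At the prior $a$ they differ by $ch$.

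## 2. Sufficiency and small sets of priors

We begin with exact sufficiency. The condition below says that $D$ can bring any two disjoint groups of hypotheses arbitrarily close to a tie.

**THEOREM 2.1.** *A set $D$ of priors characterizes sufficiency iff, for all non-zero $x,y\in[0,\infty)^k$ with disjoint supports and all $h>0$, there is a $b\in D$ with*

$$\max\{g_b(x),g_b(y)\}<(1+h)\min\{g_b(x),g_b(y)\}. \tag{2.1}$$

**PROOF.** Assume the condition and let $R=0$ on $D$. Since (2.1) is open in $b$, we may replace $D$ by a countable dense subset. Outside one null set, $\rho_b=0$ and Lemma 1.1 holds for all $b\in D$. Fix a point outside this set and suppose that $p_i'p_j'd_{ij}>0$ there. Put

$$I=\{l:p_l'>0,\ d_{il}=0\},\qquad I'=\{l:p_l'>0,\ d_{il}>0\}.$$

Both sets are non-empty, and the minimum $h$ of $d$ on $I\times I'$ is positive. Let $x$ and $y$ be the restrictions of $p'$ to $I$ and $I'$, and choose $b$ according to (2.1). Lemma 1.1, applied to indices attaining $g_b(x)$ and $g_b(y)$, gives $\rho_b>0$. This is a contradiction, so $\mathscr S$ is sufficient by Lemma 1.2(b).

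Now let the condition fail for $x,y,h$. Take $\Omega=\{1,2,3\}$. Give the points $1$ and $2$ the probability vectors $c(x+y)$ and $c((1+h)x+y)$, with $c>0$ small, and put the remaining mass at $3$. These two vectors are not proportional, so the σ-algebra generated by $\{1,2\}$ is not sufficient. For $b\in D$ we have $g_b(x)\ge(1+h)g_b(y)$ or $g_b(y)\ge(1+h)g_b(x)$. In either case $g_b(tx+y)=\max\{tg_b(x),g_b(y)\}$ is affine in $t\in[1,1+h]$. Hence $R(b)=0$.

**COROLLARY 2.1.** *If $D$ characterizes sufficiency, its closure contains $e_1,\dots,e_k$. For a connected set of strictly positive priors the converse holds.*

**PROOF.** With $x=\varepsilon e_i$, $y=\mathbf 1-e_i$ and $h=1$, (2.1) gives $\max_{j\ne i}b_j<2\varepsilon b_i$. This proves the first assertion. For the converse, $g_b(x)/g_b(y)$ is continuous on $D$. It tends to $\infty$ as $b\to e_i$ if $x_i>0$, and to $0$ as $b\to e_j$ if $y_j>0$. It therefore takes the value $1$.

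Thus the dense set of Mussmann (1988) can be replaced by any curve in the open simplex which approaches all the vertices. A compact set of strictly positive priors is never enough.

Next we consider finite sets of priors.

**THEOREM 2.2.** *For all $k\ge2$ and $N\ge1$,*

$$\frac{k}{8(N+k)}\le\delta_k(N,0)\le\frac{700\,k}{N}.$$

**PROOF.** *Lower bound.* Given $N$ priors, choose $i$ such that at most $N/k$ of them satisfy $b_i>b^*$, where $b^*=\max_{j\ne i}b_j$. The corresponding ratios $b^*/b_i$ miss an interval $(u,v)\subset(0,1)$ of length at least $k/(N+k)$. For each of the $N$ priors, $\max\{b_iz,b^*\}$ is then affine in $z\in[u,v]$.

Put $z_0=(u+v)/2$. On three points take $P_i=(u/2,\,v/2,\,1-z_0)$ and $P_j=(1/2,\,1/2,\,0)$ for $j\ne i$, and let $\mathscr S$ merge the first two points. Then $R=0$ at the given priors. At the prior $(e_i+z_0e_j)/(1+z_0)$ we have $R=(v-u)/(4(1+z_0))\ge(v-u)/8$.

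*Upper bound.* Since $\delta\le1$, we may assume $M=N/(43k)\ge1$. The *blocks of level* $l\ge0$ are the non-empty sets

$$\{n2^l+1,\dots,(n+1)2^l\}\cap\{1,\dots,k\},\qquad n=0,1,\dots.$$

Let $H$ be the first level with only one block. A block of level $l\ge1$ consists of one or two blocks of level $l-1$, and at most $k2^{1-l}$ blocks consist of two. Put $M_l=\lceil M2^{3l/4}\rceil$. For each block of level $l$ with two halves $I,I'$, include in $D$ the priors given by

$$1_I+t1_{I'}\quad\text{and}\quad t1_I+1_{I'},\qquad t=(M_l/m)^2,\quad m=1,\dots,M_l .$$

Their total number is at most $8kM\sum_{l\ge1}2^{-l/4}<43kM=N$.

Suppose $R=0$ on $D$. Call the smallest index maximizing $p'$ in a block its *winner*. Fix $i$, and let $a_l$ be the winner of the block of level $l$ containing $i$. These indices are $\mathscr S$-measurable, $a_0=i$, and $J=a_H$ does not depend on $i$.

Consider a point with $p_i'>0$ and $a_l\ne a_{l-1}$. Then $a_l$ and $a_{l-1}$ are the winners of the two halves of a block. Put

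$$y=(p'_{a_l}/p'_{a_{l-1}})^{1/2}\ge1,\qquad m=\lceil M_l/y\rceil,\qquad t=(M_l/m)^2\le y^2.$$

Apply Lemma 1.1 to the vector with weight $t$ on the half containing $i$ and weight $1$ on the other half. This gives

$$1+d_{a_{l-1}a_l}\le y^2/t\le(1+y/M_l)^2 .$$

As $d\le1$, it follows that $d_{a_{l-1}a_l}\le3y/M_l$. Since $p'_{a_{l-1}}\ge p_i'$, we have in all cases

$$p_i'\,d_{a_{l-1}a_l}\le3(p_i'p'_{a_l})^{1/2}/M_l\qquad\text{a.e.}$$

A block of level $l$ has at most $2^l$ elements, so $\int p'_{a_l}\,d\mu\le2^l$. The triangle and Cauchy–Schwarz inequalities yield

$$\int p_i'd_{iJ}\,d\mu\le\sum_{l=1}^H\frac{3\cdot2^{l/2}}{M_l}\le\frac{16}{M}. \tag{2.2}$$

By Lemma 1.2(a), $\delta\le16/M\le700k/N$.

Knock-out tournaments have been used by Beygelzimer, Langford and Ravikumar (2009) to find a single best decision. Here the matches also have to measure likelihood ratios. The late rounds can afford finer grids because they contain few matches.

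**COROLLARY 2.2.** *There is a union of $k-1$ line segments of priors which characterizes sufficiency.*

**PROOF.** There are $k-1$ blocks with two halves. For each, join the uniform distributions on its halves. If $R=0$ on these segments, (2.2) holds for every $M\geq 1$. Hence $p_i'd_{iJ}=0$ a.e. for all $i$, and the triangle inequality gives the premise of Lemma 1.2(b).

We now admit a positive tolerance. For $u,v\in[0,\infty)^k$ define

$$\Phi(u)=\int\min_j\sum_iu_ip_i'd_{ij}^2\,d\mu,\qquad
\Psi(u,v)=\int\frac{\sum_{i,j}u_ip_i'\,v_jp_j'\,d_{ij}^2}{\langle u+v,p'\rangle}\,d\mu,$$

with $0/0=0$.

**LEMMA 2.1.** (a) *$\Phi$ is increasing and positively homogeneous, and $\delta^2\le\sup_{|\lambda|=1}\Phi(\lambda)$.*

(b) *$\Psi$ is symmetric, and subadditive in each argument.*

(c) *$\Phi(u)\le2\Psi(u,u)$ and $\Psi(u,v)\le2\Phi(u+v)$.*

**PROOF.** (a) The first two properties are clear. The inequality follows from Lemma 1.2(a) and the Cauchy–Schwarz inequality, since $\int\sum\lambda_ip_i'\,d\mu=1$.

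(b) The numerator is symmetric and bilinear, and the denominator is increasing in $u$ and $v$.

(c) A minimum over $j$ is at most the average with weights proportional to $u_jp_j'$. This gives the first inequality. For each $l$, the estimate $d_{ij}^2\le2d_{il}^2+2d_{jl}^2$ bounds the integrand of $\Psi(u,v)$ by $2\sum_i(u_i+v_i)p_i'd_{il}^2$. Minimizing over $l$ gives the second.

The following proposition controls $\Phi$ at one prescribed vector. Its proof selects an index by dividing by pairwise independent uniform variables, a device taken from the precision sampling of Andoni, Krauthgamer and Onak (2011).

**PROPOSITION 2.1.** *There is an absolute constant $C_0$ with the following property. For $0<\eta\le1$ and $u\in[0,\infty)^k\setminus\{0\}$ there is a set $D_u$ of at most $2(2k/\eta)^5$ priors such that, in every reduction with $R\le\eta$ on $D_u$,*

$$\Phi(u)\le C_0\,\eta\log(2k/\eta)\,|u| .$$

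**PROOF.** Choose a prime $q$ with $k/\eta\le q\le2k/\eta$. Let $\xi,\zeta$ be independent uniform residues modulo $q$, and let $qU_i$ be the representative of $\xi+i\zeta$ in $\{1,\dots,q\}$. Then $U_1,\dots,U_k$ are pairwise independent and uniform on $\{1/q,\dots,1\}$. Let $V$ be an independent copy of $U$. Let $T$ be independent of both and uniform on $\{1/q,2/q,\dots,2\}$. The symbols $\mathbb P$ and $\mathbb E$ refer to these variables. Put

$$b_i=u_i\max\{1/U_i,\ T/V_i\}.$$

The set $D_u$ consists of the priors given by the at most $2q^5$ values of $b$. If $R\le\eta$ on $D_u$, then

$$\mathbb E R(b)\le\eta\,\mathbb E|b|\le3\eta(1+\log q)|u|. \tag{2.3}$$

Fix a point of $\Omega$, outside the finitely many exceptional null sets, at which $W=\langle u,p'\rangle>0$. Put $\pi_i=u_ip_i'/W$. The events

$$F_i=\{\pi_i/4\le U_i\le\pi_i/2,\ \ U_l>\pi_l/2\text{ for all }l\ne i\}$$

are disjoint. Given $U_i$, the probability that $U_l\le\pi_l/2$ for some $l\ne i$ is at most $1/2$, by pairwise independence. Therefore $\mathbb P(F_i)\ge(\pi_i-4/q)^+/8$. Define $F_j'$ in the same way from $V$.

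On $F_i\cap F_j'$, the maxima $A=\max_lu_lp_l'/U_l$ and $B=\max_lu_lp_l'/V_l$ are attained at $i$ and $j$, and both lie in $[2W,4W]$. Given $U$ and $V$ in this event, the inequalities

$$(1-d_{ij}/4)A/B\le T\le A/B$$

hold with probability at least $(d_{ij}-8/q)^+/16$. When they hold, $g_b(p')=A$, and Lemma 1.1 gives

$$\rho_b\ge(1+d_{ij})TB-A\ge Ad_{ij}/2\ge Wd_{ij}.$$

Since $\rho_b\ge0$ in all other cases,

$$\begin{aligned}
1024\,\mathbb E\rho_b&\ge W\sum_{i,j}(\pi_i-4/q)^+(\pi_j-4/q)^+\,d_{ij}(d_{ij}-8/q)^+\\
&\ge W\sum_{i,j}\pi_i\pi_jd_{ij}^2-W(8k+8)/q\\
&\ge\min_j\sum_iu_ip_i'd_{ij}^2-12\eta W .
\end{aligned}$$

The resulting inequality is also true where $W=0$. Integration and (2.3) give $\Phi(u)\le(3072(1+\log q)+12)\eta|u|$, which proves the assertion.

The next proposition supplies the reductions for the lower bounds. In them, information is lost between two sets of hypotheses of different sizes, chosen so that none of the given priors fits both sets well.

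**PROPOSITION 2.2.** *Let $k\ge3$ and $N\ge2$, and let $D$ consist of at most $N$ priors. There is an $L\ge\frac15(k/\log N)^{1/3}$ such that for each $0<h\le1/2$ some reduction has the following properties.*

(a) *$\delta\ge h/4$.*

(b) *$R(b)\le68h^2/L^2$ for all $b\in D$.*

(c) *$R(g)\le12h/L^2$ for every $g$ of the form (1.1) with $\lambda\in D$.*

**PROOF.** Put $s=\lfloor\log N\rfloor+1\le3\log N$. If $3s\le k$, put $L=\lfloor(k/(3s))^{1/3}\rfloor$. Otherwise replace $s$ by $1$ and put $L=1$. In both cases $L$ has the stated size and $3sL^3\le k$. Set $m=sL$ and $n=sL^2$.

In $\{1,\dots,k\}$ take $2m$ groups of size $L^2$ and $n$ groups of size $L$, all disjoint. Choose one index from each group, uniformly and independently. Let $I$ and $J$ be the sets of indices chosen from the groups of the first and second kind. For a prior $b$,

$$Y_b=\sum_{i\in I}\min\{nb_i,1\}+\sum_{j\in J}\min\{mb_j,1\}$$

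is a sum of independent variables with values in $[0,1]$. Its mean is at most $s$, because $n/L^2=m/L=s$. Hence $\mathbb Ee^{Y_b}\le e^{(e-1)s}$ and $\mathbb P(Y_b>3s)\le e^{-s}$. If $s>\log N$, we can therefore fix $I$ and $J$ with $Y_b\le3s$ for all $b\in D$. If $s=L=1$, this bound is trivial.

We claim that

$$\sum_{i\in I}\sum_{j\in J}\min\{b_i/n,\ b_j/m\}\le15/L^2\qquad(b\in D). \tag{2.4}$$

Call $i\in I$ heavy if $nb_i\ge1$, call $j\in J$ heavy if $mb_j\ge1$, and call the other indices light. There are at most $3s$ heavy indices. The light indices have total prior mass at most $3s/n$ in $I$ and at most $3s/m$ in $J$. So the pairs with light $i$ contribute at most $3s/n$, and so do the pairs with heavy $j$. The remaining pairs contribute at most $9s^2/m^2$. These three bounds add up to $15/L^2$.

Enumerate $I$ as $i_1,i_1',\dots,i_m,i_m'$ and $J$ as $j_1,\dots,j_n$. Let $\nu$ be the uniform distribution on

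$$\{1,\dots,m\}\times\{1,\dots,n\}\times[-\tfrac12,\tfrac12]\times\{-1,1\}.$$

At the point $(\alpha,\beta,z,\sigma)$ let the vector of $\nu$-densities be $x+(1+\sigma h)y$, where

$$x=m(1+z)e_{i_\alpha}+m(1-z)e_{i_\alpha'},\qquad y=ne_{j_\beta}.$$

This defines probability measures $P_l$ for $l\in I\cup J$. All other $P_l$ are the unit mass at one additional point. Let $\mathscr S$ retain everything except $\sigma$, so that the density vector on $\mathscr S$ is $x+y$. By homogeneity, $R$ may be computed from these densities. The additional point contributes nothing.

(a) Take

$$g(w)=\max\Big\{\frac1{4m}\sum_{i\in I}w_i,\ \frac1{2n}\sum_{j\in J}w_j\Big\},$$

which has the form (1.1). Its value is $\frac12\max\{1,1+\sigma h\}$ before the reduction and $\frac12$ after it. Hence $R(g)=h/4$.

(b) Fix $\alpha,\beta$ and put $A=mb_{i_\alpha}$, $A'=mb_{i_\alpha'}$ and $B=nb_{j_\beta}$. After averaging over $\sigma$, the integrand of $R(b)$ is

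$$\tfrac12\big(hB-|\max\{A(1+z),A'(1-z)\}-B|\big)^+ .$$

This is at most the sum of the two expressions obtained by replacing the maximum by one of its entries. The expression with $A(1+z)$ vanishes if $B\ge3A$. If $B<3A$, its integral over $z$ is at most $h^2B^2/(2A)\le\frac92h^2\min\{A,B\}$. The same holds for $A'$. Averaging over $\alpha,\beta$ and using (2.4) proves (b).

(c) Use the same notation with $b=\lambda$. By means of (1.2), compare $x+(1+\sigma h)y$ once with $x+y$ and once with $(1+\sigma h)(x+y)$. After averaging over $\sigma$, the integrand of $R(g)$ is at most

$$\tfrac h2\min\{\langle\lambda,x\rangle,\langle\lambda,y\rangle\}\le\tfrac{3h}4\big(\min\{A,B\}+\min\{A',B\}\big).$$

Now apply (2.4).

**THEOREM 2.3.** *Let $k\ge3$, $N\ge2$ and $0<\eta\le1$.*

(a) *We have*

$$\delta_k(N,\eta)\ge\frac1{180}\min\Big\{1,\ \eta^{1/2}\Big(\frac{k}{\log N}\Big)^{1/3}\Big\}.$$

(b) *If $(2k/\eta)^{15}\le N\le e^k$, then, with an absolute constant $C$,*

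$$\delta_k(N,\eta)\le C\,\eta^{1/2}\Big(\frac{k}{\log N}\Big)^{1/3}\big(\log(2k/\eta)\big)^{5/6}.$$

**PROOF.** (a) Apply Proposition 2.2(a) and (b) with $h=\min\{1/2,\ L\eta^{1/2}/9\}$.

(b) Let $s\in\{1,2,4,\dots\}$ be maximal with $(2k/\eta)^{15s}\le N$. Then

$$\frac{\log N}{30\log(2k/\eta)}\le s\le k. \tag{2.5}$$

Define $H$ by $2^H\le k<2^{H+1}$, and put $\Lambda=\{1,1/2,\dots,2^{-H}\}$. Let $\mathscr K$ consist of the non-zero vectors $v+\theta\mathbf 1$, where $\theta\in\Lambda\cup\{0\}$ and $v$ has at most $4s$ non-zero entries, all in $\Lambda$. Let $D$ be the union of the sets $D_u$, $u\in\mathscr K$, from Proposition 2.1. Its size is at most

$$(k^2+1)^{4s}(k+1)\cdot2(2k/\eta)^5\le(2k/\eta)^{15s}\le N.$$

Suppose $R\le\eta$ on $D$, and put $\gamma=C_0\eta\log(2k/\eta)$. Then $\Phi(u)\le\gamma|u|$ for every non-negative multiple $u$ of an element of $\mathscr K$.

Let $\lambda$ be any prior. Round each $\lambda_i$ up to the nearest element $\bar\lambda_i$ of $\Lambda$. Then $|\bar\lambda|\le2+k2^{-H}\le4$. In what follows $m$ and $n$ run over $s,2s,4s,\dots,2^H$. Put

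$$S_s=\{i:\bar\lambda_i\ge1/s\},\qquad S_m=\{i:\bar\lambda_i=1/m\}\quad(m>s),$$

and let $u^m$ be the restriction of $\bar\lambda$ to $S_m$. The set $S_m$ has at most $2m$ elements: for $m<2^H$ its elements satisfy $\lambda_i>1/(2m)$, and for $m=2^H$ we have $k<2m$. So $u^m$ is a sum of $m/s$ *pieces*, possibly zero, with disjoint supports of size at most $2s$.

For $m\le n$ we estimate $\Psi(u^m,u^n)$ in three ways, using Lemma 2.1. First split both vectors. The sum of a piece $v$ of $u^m$ and a piece $v'$ of $u^n$ is a multiple of an element of $\mathscr K$. Hence

$$\Psi(u^m,u^n)\le2\gamma\sum_{v,v'}(|v|+|v'|)\le16\gamma\,\frac ns .$$

If $n>s$, split only $u^m$ and use $u^n\le\mathbf 1/n$. This gives

$$\Psi(u^m,u^n)\le2\sum_v\Phi(v+\mathbf 1/n)\le2\gamma\Big(4+\frac{mk}{sn}\Big)\le16\gamma\,\frac{mk}{sn}.$$

If $m>s$, split neither vector. Then

$$\Psi(u^m,u^n)\le2\Phi\big((2/m)\mathbf 1\big)\le16\gamma\,\frac km .$$

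In the excluded cases $n=s$ and $m=s$, the final bounds in the second and third estimates follow from the first estimate. Thus all three bounds hold whenever $m\le n$.

Put $K=(k/s)^{2/3}$, $X=k/(mK)$ and $Y=n/(sK)$. We have shown that

$$\Psi(u^m,u^n)\le16\gamma K\min\{X,\ Y,\ 1/(XY)\}.$$

The smallest of three real numbers with sum zero is at most $-1/2$ times their largest absolute value. The minimum above is therefore at most $\exp(-(|\log X|+|\log Y|)/4)$. Since $X$ and $Y$ run through geometric progressions with ratio $2$, the sum of these terms is bounded by an absolute constant. Consequently

$$\Phi(\lambda)\le\Phi(\bar\lambda)\le2\Psi(\bar\lambda,\bar\lambda)\le4\sum_{m\le n}\Psi(u^m,u^n)\le C_1\gamma(k/s)^{2/3},$$

with $C_1$ absolute. Lemma 2.1(a) and (2.5) complete the proof.

Let $N_k(\varepsilon,\eta)$ be the least $N$ with $\delta_k(N,\eta)\le\varepsilon$.

**COROLLARY 2.3.** *Fix $0<\varepsilon<1/180$ and $\alpha>0$.*

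(a) *$k/(16\varepsilon)\le N_k(\varepsilon,0)\le\lceil700k/\varepsilon\rceil$ for all $k\ge2$.*

(b) *If $\alpha>2/3$, then $N_k(\varepsilon,k^{-\alpha})\le(2k^2)^{15}$ for all large $k$.*

(c) *If $\alpha<2/3$, then $\log N_k(\varepsilon,k^{-\alpha})=k^{1-3\alpha/2+o(1)}$ as $k\to\infty$.*

**PROOF.** Part (a) follows from Theorem 2.2. In (b) we may assume $\alpha\le1$, by monotonicity in $\eta$. With $N=(2k^2)^{15}$, the bound of Theorem 2.3(b) applies for large $k$ and tends to $0$.

For (c) put $\eta=k^{-\alpha}$. Theorem 2.3(a) gives $\log N_k(\varepsilon,\eta)\ge(180\varepsilon)^{-3}k\eta^{3/2}$. Conversely, let $N$ be the least integer with

$$\log N\ge(C/\varepsilon)^3k\eta^{3/2}\big(\log(2k/\eta)\big)^{5/2}.$$

For large $k$ it lies in the range of Theorem 2.3(b), and then $\delta_k(N,\eta)\le\varepsilon$.

The lower bound in (c) is not special to guessing.

**COROLLARY 2.4.** *Let $k\ge3$ and $N\ge2$. For any $N$ decision problems of the form (1.1) there is a reduction with $\delta\ge1/8$ in which each of them satisfies*

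$$R(g)\le150\,\big((\log N)/k\big)^{2/3}.$$

**PROOF.** Apply Proposition 2.2(a) and (c) to the priors of these problems, with $h=1/2$.

Hence, in the situation of Corollary 2.3(c), no list of Bayesian decision problems with gains in $[0,1]$ attains a smaller exponent than $1-3\alpha/2$. We have not determined the exact logarithmic factor in Theorem 2.3, and for this reason Corollary 2.3 omits $\alpha=2/3$. The degree of the polynomial in Corollary 2.3(b) is not claimed to be optimal.
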